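\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mV}{\mathcal{V}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\En}{\mathcal{E}_{\rm nl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bfe}{\mathbf{e}}

\begin{document}

\begin{frontmatter}

\title{Linear equivalents of nonlinear dynamic networks with Gaussian inputs, with implications for single module identification}
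\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph-based conditions for estimating a single module in a dynamic network presuppose that the other modules are linear too. This paper determines what becomes of the graph when some of them are not. We consider strictly causal networks with Lipschitz nonlinearities, stationary Gaussian external signals and full-rank disturbances, under a gain condition that only restricts feedback loops. Such a network is shown to have the second-order statistics of a linear network on an explicit extended graph. A link is added for every walk that starts and ends with a nonlinear link, and disturbances become correlated when nonlinear modules have related inputs. Conversely, near every nondegenerate linear network, arbitrarily weak nonlinearities generate an open set of these linear networks, restricted only by minimal delays. This leads to path-based conditions under which the direct prediction error method, with linear models of unrestricted order, generically has a linear target module as its unique asymptotic estimate. Under a condition on the correlation structure, which holds e.g.\ when that structure is unknown, the conditions are also necessary for any method based on first and second moments. In particular, excitation signals can be allocated to guarantee identifiability from these moments if and only if no walk from the input to the output of the target starts and ends with a nonlinear link.
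\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
In a large interconnected system one is often interested in a single component, and would like to model it without modeling everything around it. For linear dynamic networks this problem has been studied in a prediction error framework since \cite{VdH13}. Conditions are available for selecting the measured signals \cite{Dankers16}, for handling correlated disturbances \cite{Ramaswamy21}, and for identifiability \cite{Weerts18,Hendrickx19,Shi22,Shi23,Hansson26}. Most of them can be read from the graph of the network.

Van den Hof et al.\ \cite{VdH24} showed that the direct method can estimate a target module consistently while the other modules in the predictor model are not estimated consistently. It suffices to excite the input of the target and a disconnecting set. The other estimates then depend on the experiment, and only serve to absorb the effect of the remaining inputs. Nevertheless the analysis requires a linear network and a model set that contains the true system. If those modules need not be estimated correctly, one may ask why they should have to be linear. Saturations, valves and dead zones are common, and their linear approximations are exactly the kind of experiment-dependent model that \cite{VdH24} tolerates.

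For a single nonlinear system, the linear model that is obtained with Gaussian inputs is well understood \cite{Bussgang52,Ljung01,Enqvist05,Pintelon12}. Closest to our setting is \cite{Schoukens18}, where this best linear approximation is extended to networks in order to detect and locate nonlinear modules. In statistical physics, corrections to the mean response of a nonlinear system are collected in a self-energy term through the Dyson equation \cite{MSR73}, and related expansions have been applied to neural networks \cite{Ocker17}. Identifiability of the nonlinear functions themselves has been studied for noise-free networks \cite{Vizuete23,Anantharaman26}. To our knowledge, it has not been determined which linear networks can arise from a given nonlinear one, nor when a linear method returns a linear module without bias.

We address both questions for Gaussian external signals, under the assumptions of Section \ref{sec:model}. In Section \ref{sec:equiv} we show that the data are those of a linear network on an extended graph (Theorem \ref{th:equiv}), and that this description cannot be tightened (Theorem \ref{th:converse}). The first result combines Bussgang's argument with the Dyson equation. The second is an exact realization theorem, and is the main technical contribution. In Section \ref{sec:module} these results are turned into path-based conditions for single module identification, which are illustrated in Section \ref{sec:ex}. The longer proofs are in the Appendix. A small example first shows what is at stake.

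\section{A motivating example}
\label{sec:motiv}
Let $\varphi(y)=\max(y,0)$ and consider
\begin{align*}
w_1(t)&=x_1(t),\\
w_2(t)&=\varphi(w_1(t-1))+x_2(t),\\
w_3(t)&=G_{31}(q)w_1(t)+\varphi(w_2(t-1))+x_3(t),
\end{align*}
with linear target module $G_{31}$. The $x_a$ are independent Gaussian white noises of unit variance, each being the sum of a measured excitation and a disturbance. Every node is thus measured and excited.

If either of the two nonlinear modules is replaced by a linear one, the linear network that matches the cross-spectra between node signals and excitations contains the correct $G_{31}$. With both present, it contains
\[
G_{31}(q)+\tfrac{1}{16}\,q^{-2}.
\]
The two nonlinear modules together act as a direct link from $w_1$ to $w_3$, which bypasses $w_2$ although this node is measured and excited. The computation is given in Section \ref{sec:ex}.

\section{The modeling setup}
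\label{sec:model}
Let $\mW$ be the algebra of real series $M=\sum_{k}M[k]q^{-k}$ with $\|M\|:=\sum_k|M[k]|<\infty$, and let $\mW_n$ be the subspace where $M[k]=0$ for $k<n$. So $\mW_0$ contains the stable causal filters, and $\mW_1$ the strictly causal ones. For a matrix $M$ over $\mW$, $|M|$ is the matrix of the norms of its entries, and $M^*(q):=M(q^{-1})^T$. Spectra are written as series too, with $\Phi_{yz}[k]:=\Cov(y(t),z(t-k))$.

The network has a directed graph $\mG=(\mV,\mE)$ without self-loops, with $\mV=\{1,\dots,L\}$, where $(a,b)$ is a link from $a$ to $b$. A known subset $\En\subseteq\mE$ contains the {\it nonlinear links}. The node signals satisfy
\begin{equation}
\label{eq:net}
w=G(q)w+f(w)+x,\qquad x=u+v .
\end{equation}
Here $G_{ba}\in\mW_1$ is zero unless $(a,b)\in\mE$. The nonlinear term at node $b$ is
\begin{equation}
\label{eq:f}
f_b(w)(t)=K_b(q)\,\varphi_b\big(h_b(q)w(t)\big),
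\end{equation}
with $K_b$ a row over $\mW_0$, $\varphi_b$ a static Lipschitz map between spaces of any finite dimensions, and $h_b$ a matrix over $\mW_1$ whose column $a$ is zero unless $(a,b)\in\En$. If no nonlinear link enters $b$, then $f_b=0$. The module on a nonlinear link thus has a linear part in $G$ and a nonlinear part in $f$. Let $|\varphi_b(y)-\varphi_b(y')|\le M_b|y-y'|$ componentwise, and let the {\it gain matrix} $\Gamma$ have rows $|K_b|M_b|h_b|$.

The following is assumed throughout.
\begin{assumption}
\label{ass}
\mbox{}
\begin{enumerate}
\item[a.] $T:=(I-G)^{-1}$ has entries in $\mW_0$, and $|T|\Gamma$ has spectral radius less than $1/2$.
\item[b.] The measured excitation $u$ and the disturbance $v$ are independent, zero-mean, stationary and Gaussian.
\item[c.] $u_a=0$ outside a set $\mR$ of excited nodes. The $u_a$, $a\in\mR$, are mutually independent, with nonzero rational spectra.
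\item[d.] $\Phi_v$ has entries in $\mW$ and is positive definite at every frequency. Its off-diagonal entries vanish outside the edges of a known undirected correlation graph $\mC$ on $\mV$.
\end{enumerate}
\end{assumption}
If no nonlinear link lies on a cycle, then $|T|\Gamma$ is nilpotent and the nonlinearities can be arbitrarily strong. An unknown correlation structure corresponds to a complete graph $\mC$.

We call $(G,\Phi_v)$ the {\it linear part} of the network. Its response is $w^\circ:=Tx$, with spectrum $\Phi^\circ:=T\Phi_xT^*$. We call $f$ {\it analytic} if every $\varphi_b$ has a bounded holomorphic extension to a strip around the real space, as $\tanh$ and $\sin$ do. Walks may repeat nodes, paths may have length zero, and $\dist(b,c)$ is the length of a shortest path from $b$ to $c$.

\section{The equivalent linear network}
\label{sec:equiv}
\subsection{Induced links and induced correlations}

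\begin{definition}
\label{def:P}
The pair $(a,d)$ is an {\it induced link} if there is a walk from $a$ to $d$ in $\mG$ whose first and last links are nonlinear. These two links may coincide, and $a=d$ is allowed. The set of induced links is $\mP$, and $n_{da}$ is the length of a shortest such walk. The {\it extended graph} is $\bar\mG:=(\mV,\mE\cup\mP)$. \hfill$\Box$
\end{definition}

\begin{definition}
\label{def:D}
Nodes $a$ and $c$ are {\it related} if $\mG$ has paths from $s$ to $a$ and from $s'$ to $c$, where $s$ and $s'$ are equal or adjacent in $\mC$. The set $\mD$ of {\it induced correlations} contains the pairs $\{b,d\}$, possibly with $b=d$, for which there are nonlinear links $(a,b)$ and $(c,d)$ with $a$ and $c$ related. The {\it extended correlation graph} is $\bar\mC:=\mC\cup\mD$. \hfill$\Box$
\end{definition}

Two Banach spaces of $L\times L$ matrices over $\mW$ go with these sets:
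\begin{itemize}
\item $\mathbb{P}$ contains all $P$ with $P_{da}\in\mW_{n_{da}}$ for $(a,d)\in\mP$, and $P_{da}=0$ otherwise;
\item $\mathbb{D}$ contains all $\Omega=\Omega^*$ with $\Omega_{db}=0$ unless $\{b,d\}\in\mD$.
\end{itemize}

\begin{theorem}
\label{th:equiv}
Under Assumption \ref{ass}, (\ref{eq:net}) has a unique solution that has finite variance and is jointly stationary with $(u,v)$. There is a unique $P\in\mathbb{P}$ such that
\begin{equation}
\label{eq:equiv}
w=\big(G(q)+P(q)\big)w+u+v+\tilde v,
\end{equation}
with $\tilde v$ uncorrelated with $u$ and $v$ at all lags. Moreover $\Phi_{\tilde v}\in\mathbb{D}$, and $S:=(I-G-P)^{-1}$ has entries in $\mW_0$.
\end{theorem}
{\bf Proof} See Appendix \ref{app:equiv}. \hfill$\Box$

We write $\bar G:=G+P$ and $\bar v:=v+\tilde v$, and refer to (\ref{eq:equiv}) as the {\it equivalent linear network}. The result can be read as follows.
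\begin{enumerate}
\item[a.] A module on a link outside $\mP$ appears unchanged in the equivalent network, whatever the nonlinear modules and the signal levels are.
\item[b.] Structural zeros of $G$ can be lost, but only at induced links. The slopes of two nonlinear modules on a common walk fluctuate together, so that the mean of their product is not the product of their means.
\item[c.] The nonlinear distortion $\tilde v$ acts as an additional disturbance. It can create confounding variables even when the components of $v$ are independent.
\end{enumerate}

\subsection{The extended graphs cannot be reduced}
Theorem \ref{th:equiv} leaves open whether it is conservative. One nonlinear module can contribute to many induced links and correlations, so these might satisfy hidden relations that an identification method could exploit. We show that there are none, apart from the delays $n_{da}$.

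\begin{definition}
\label{def:nondeg}
A linear part is {\it nondegenerate} if
\begin{itemize}
\item $T_{cb}[\dist(b,c)]\neq0$ whenever there is a path from $b$ to $c$, and
\item $\Phi^\circ_{ca}$ is nonzero at almost all frequencies whenever $a$ and $c$ are related. \hfill$\Box$
\end{itemize}
\end{definition}
Almost all linear parts with a given finite number of coefficients are nondegenerate. Indeed, $T_{cb}[\dist(b,c)]$ and $\Phi^\circ_{ca}(1)$ are rational in the coefficients. They are positive when the coefficients of $G$ are small and positive, and those of $\Phi_v$ are positive. Finally, a rational spectrum that is nonzero at one frequency is nonzero almost everywhere.

\begin{theorem}
\label{th:converse}
Fix $\mG$, $\En$, $\mC$, $\Phi_u$ and a nondegenerate linear part. There exist a neighborhood $\mathbb{U}$ of this linear part, a nonempty open ball $\mathbb{O}\subset\mathbb{P}\times\mathbb{D}$ and constants $\mu_0,c_0>0$ with the following property. For every $(G,\Phi_v)\in\mathbb{U}$, every $\mu\in(0,\mu_0]$ and every
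\[
(P,\Omega)\in\mu^2\,\mathbb{O},
\]
there is an analytic $f$, with gains at most $c_0\mu$, for which the equivalent linear network has exactly these induced modules $P$ and has $\Phi_{\tilde v}=\Omega$. This $f$ is a sum of single-input modules on the nonlinear links.
\end{theorem}
{\bf Proof} See Appendix \ref{app:converse}. \hfill$\Box$

On an open set, all induced modules and all induced cross-spectra can therefore be varied independently of each other and of the linear part. This is achieved with nonlinearities that are deterministic, time-invariant, smooth and arbitrarily weak. In the proof, the first module on a walk multiplies its input by a carrier built from the distant past of that input. The last module recovers a correlated carrier from its own input, and demodulates.

\section{Single module identification in nonlinear networks}
\label{sec:module}
\subsection{Path-based conditions for the direct method}
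Let the target module $G_{ji}$ lie on a linear link, $(i,j)\in\mE\setminus\En$. We define
\begin{itemize}
\item $\mN$ as the set of in-neighbors of $j$ in $\bar\mG$, which contains $j$ itself if $(j,j)\in\mP$;
\item $\mY$ as the connected component of $j$ in $\bar\mC$;
\item $\mX:=\mR\cup(\mV\setminus\mY)$ as the set of nodes whose excitation or disturbance signal is available for exciting the target.
\end{itemize}
As in the local direct method \cite{Ramaswamy21}, confounding variables are handled by predicting all of $w_{\mY}$. With means removed from the data, the prediction error is
\begin{equation}
\label{eq:pe}
\varepsilon=\hat H(q)^{-1}\big[w_{\mY}-\hat G(q)w-u_{\mY}\big].
\end{equation}
Here $\hat G$ ranges over all matrices over $\mW_1$ with the zero pattern of $\bar\mG$ in the rows $\mY$, and $\hat H$ over all monic matrices that are invertible over $\mW_0$. Only $w_{\mY}$ and its in-neighbors in $\bar\mG$ need to be measured. We say that the direct method {\it recovers the target} if $\E\|\varepsilon(t)\|^2$ has a minimizer and every minimizer satisfies $\hat G_{ji}=G_{ji}$. This is the asymptotic uniqueness property that is analyzed in \cite{VdH24}.

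Let $\beta(\mathcal{A},\mathcal{B})$ be the maximum number of vertex disjoint paths from $\mathcal{A}$ to $\mathcal{B}$ in $\bar\mG$. We use the following result of \cite{vdW91,Hendrickx19}. If a constant matrix $Z$ has the zero pattern of the graph and $I-Z$ is invertible, then
\begin{equation}
\label{eq:rank}
\operatorname{rank}\,[(I-Z)^{-1}]_{\mathcal{B}\mathcal{A}}\le\beta(\mathcal{A},\mathcal{B}),
\end{equation}
with equality for $Z$ outside a proper algebraic set. Self-loops do not affect this, since generically they can be scaled away. Ranks of matrices over $\mW_0$ are taken over its field of fractions, so the same bound holds for $S$. The network is called {\it regular} if $\operatorname{rank}S_{\mN\mX}=\beta(\mX,\mN)$.

\begin{theorem}
\label{th:direct}
Consider a regular network that satisfies Assumption \ref{ass}. The direct method recovers the target if
\begin{enumerate}
\item[(A)] $(i,j)$ is not an induced link, and
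\item[(B)] $\beta(\mX,\mN)=\beta(\mX,\mN\setminus\{i\})+1$.
\end{enumerate}
\end{theorem}
{\bf Proof} The spectrum $\Phi_{\bar v}=\Phi_v+\Phi_{\tilde v}$ is positive definite and has entries in $\mW$. Spectral factorization in $\mW$ gives $\bar v_{\mY}=\bar H\xi$, with $\bar H$ monic and invertible over $\mW_0$, and $\xi$ serially uncorrelated. With $\Delta G:=\bar G_{\mY\mV}-\hat G$ and $\Delta H:=\bar H-\hat H$, both strictly causal,
\[
\varepsilon=\xi+\hat H^{-1}(\Delta G\,w+\Delta H\,\xi).
\]
By Theorem \ref{th:equiv}, $w=S(u+\bar v)$ with $S$ causal, and the processes $u$, $\bar v_{\mY}$ and $\bar v_{\mV\setminus\mY}$ are mutually uncorrelated. Hence $\xi(t)$ is uncorrelated with the second term, and the minimizers are the models with $\Delta G\,w+\Delta H\,\xi=0$.

Let $\Delta$ be row $j$ of $\Delta G$, which is supported on $\mN$. Taking cross-spectra with $u$ and with $\bar v_{\mV\setminus\mY}$ gives
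\begin{equation}
\label{eq:ker}
\Delta\,S_{\mV\mX}=0 .
\end{equation}
By regularity, (B) and (\ref{eq:rank}), row $i$ of $S_{\mN\mX}$ is not in the span of the other rows, so $\Delta_i=0$. By (A), $\bar G_{ji}=G_{ji}$. \hfill$\Box$

Condition (A) concerns module invariance and (B) concerns data-informativity. The paths in (B) may use induced links, so genericity of the rank condition does not follow from the linear theory. It follows from Theorem \ref{th:converse}, in the sense that we now specify.

\begin{proposition}
\label{prop:generic}
Let the linear part be nondegenerate, with $G(1)$ outside a proper algebraic set that depends only on $\mG$, $\En$, $\mN$ and $\mX$. For every analytic $f$ that satisfies Assumption \ref{ass}, there is an analytic $f^1$ such that the network with nonlinear term $(1-s)f+sf^1$ satisfies Assumption \ref{ass} for all $s\in[0,1]$, and is regular for all but finitely many of these $s$.
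\end{proposition}
{\bf Proof} See Appendix \ref{app:generic}. \hfill$\Box$

\subsection{Necessity of the conditions}
The next result concerns every method that uses the first and second moments of the experiment, even with all nodes measured.

\begin{theorem}
\label{th:nec}
Suppose that either
\begin{itemize}
\item (A) fails, or
\item (B) fails, and $j$ is adjacent in $\bar\mC$ to every other node of $\mY$.
\end{itemize}
Then there are two networks that satisfy Assumption \ref{ass}, with the given $\mG$, $\En$, $\mC$ and $\Phi_u$, that have different target modules but the same mean and spectrum of $(w,u)$. Their linear parts can be taken arbitrarily close to any nondegenerate one, and their nonlinear terms analytic with arbitrarily small gains.
\end{theorem}
{\bf Proof} See Appendix \ref{app:nec}. \hfill$\Box$

The adjacency condition holds if the correlation structure is unknown. It also holds if the disturbances are independent and some node has paths to the inputs of all nonlinear links, as in a strongly connected network. In these cases (A) and (B) are necessary and generically sufficient, and so the direct method needs no more excitation than any other second-order method.

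When the excitation can be chosen, neither regularity nor adjacency is needed.

\begin{corollary}
\label{cor:exc}
Let $\mZ\not\ni i$ meet every path in $\bar\mG$ from $i$ to $\mN\setminus\{i\}$. If (A) holds and $\{i\}\cup\mZ\subseteq\mX$, then the direct method recovers the target in every network that satisfies Assumption \ref{ass}. If (A) fails, then for no choice of $\mR$ and $\Phi_u$ is the target determined by the mean and spectrum of $(w,u)$ in all such networks.
\end{corollary}
{\bf Proof} Let $\mathcal{A}$ be the set of nodes that can be reached from $i$ in $\bar\mG$ without meeting $\mZ$, so that $\mathcal{A}\cap\mN=\{i\}$. Let the vector $y$ vanish outside $\mathcal{A}$, with $y_{\mathcal{A}}=(I-\bar G_{\mathcal{A}\mathcal{A}})^{-1}\bfe_i$, where $\bfe_i$ is a unit vector. Then $(I-\bar G)y$ is supported on $\{i\}\cup\mZ\subseteq\mX$, and (\ref{eq:ker}) gives $0=\Delta y=\Delta_iy_i$. Since $y_i(\infty)=1$, we get $\Delta_i=0$. The second statement is contained in Theorem \ref{th:nec}. \hfill$\Box$

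\subsection{Discussion}
Corollary \ref{cor:exc} shows that the experiment of \cite{VdH24}, which excites $w_i$ and a disconnecting set, carries over to nonlinear networks that satisfy (A). The predictor model and the disconnecting set have to be constructed in the extended graphs. For $\En=\emptyset$, (B) reduces to a path condition of the type derived in \cite{Hendrickx19,Shi22}.

If all nonlinear links enter the same node, then $\mP=\En$ and no correlation between different nodes is induced, so the graphs do not change. This covers a single nonlinear module at any position other than the target. It also covers the case where all other modules that enter $w_j$ are nonlinear. New links or new confounding variables require nonlinear links into at least two different nodes.

Theorem \ref{th:equiv} describes the joint spectrum of all signals. It therefore applies to any selection of measured nodes, and to indirect methods and Wiener filters as well. The modules in $P$ need not be rational, which is why no model orders are imposed in (\ref{eq:pe}).

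The results are asymptotic, and we make no statement on variance or on finite model orders. Theorem \ref{th:nec} does not exclude methods that use higher-order moments, or several experiments with different spectra. When the adjacency condition fails, we have not shown (B) to be necessary.

\section{Examples}
\label{sec:ex}
\subsection{An induced link on the target}
In the network of Section \ref{sec:motiv}, the walk $1\to2\to3$ makes $(1,3)$ an induced link, so (A) fails. The matrix $\Lambda$ of Appendix \ref{app:equiv} contains mean slopes. The first module has mean slope $1/2$. Both slopes equal one with probability $\Pr(x_1>0,\ x_1+x_2>0)=3/8$, and the second module has mean slope $3/8+1/4=5/8$. Equation (\ref{eq:dyson}) then gives
\[
P_{31}=\big(\tfrac38-\tfrac58\cdot\tfrac12\big)q^{-2}=\tfrac1{16}\,q^{-2}.
\]

\subsection{The choice of disconnecting set}
Consider the target link $(1,4)$ with a parallel path $1\to2\to3\to4$, of which the last two links are nonlinear. Let $\mC$ be complete. In a linear network, $\mR=\{1,2\}$ and $\mR=\{1,3\}$ would both suffice. Here $(2,4)$ is an induced link, and $\mN=\{1,2,3\}$. With $\mR=\{1,2\}$ the target is recovered, by Corollary \ref{cor:exc}. With $\mR=\{1,3\}$ both path counts in (B) equal two, and Theorem \ref{th:nec} applies.

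\subsection{An induced confounding variable}
Let $(1,2)$ and $(1,3)$ be nonlinear links and let $(2,3)$ be the target link, with independent disturbances and no excitation. In a linear network the single-output direct method would succeed. Here $\mY=\{2,3\}$, $\mX=\{1\}$ and $\mN=\{1,2\}$, so (B) fails and Theorem \ref{th:nec} applies. One excitation signal at $w_2$ restores recovery.

\subsection{Nonlinearity as a source of informativity}
Consider the links $(1,3)$, $(2,3)$, $(3,4)$, $(3,5)$, $(4,6)$ and $(5,6)$, with target link $(4,6)$, $\mR=\{1,2\}$ and $\mC$ complete. All excitation passes through $w_3$, so (B) fails in a linear network. If $(1,3)$ and $(3,4)$ are nonlinear, then $(1,4)$ is an induced link. The paths $1\to4$ and $2\to3\to5$ are vertex disjoint, and the direct method generically recovers the target.

\section{Conclusions}
Under Gaussian external signals and the other conditions of Assumption \ref{ass}, a network with nonlinear modules has the second-order statistics of a linear network whose links and disturbance correlations follow from two graph rules. Near every nondegenerate linear network, an open set of these equivalent networks is attained. Single module identification with linear models can therefore be analyzed with path-based conditions on the extended graphs. These conditions are generically sufficient for the direct method and, under an adjacency condition on the correlation graph, necessary for all second-order methods. The only obstruction that additional excitation signals cannot remove is a walk from the input to the output of the target that starts and ends with a nonlinear link.

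\appendix

\section{Proof of Theorem \ref{th:equiv}.}
\label{app:equiv}
We use two standard consequences of the Gaussian covariance identity, see e.g.\ \cite{Houdre98}. Let $y$ be a Gaussian vector with covariance $R\succ0$, and let $F,F'$ be locally Lipschitz functions of $y$ with polynomially bounded gradients. Then
\begin{align}
\Cov(F,y)&=\E[\nabla F]^TR, \label{eq:stein}\\
|\Cov(F,F')|&\le\sum_{m,n}\|\partial_mF\|_{L_2}|R_{mn}|\,\|\partial_nF'\|_{L_2}. \label{eq:cov}
\end{align}

Let $c=(c_m)$ be summable and nonnegative, with $m$ running over the scalar samples of $w^\circ$. A random variable is said to {\it have weights $c$} if it is an $L_2$ limit of functions of finitely many samples, each with Lipschitz constant at most $c_m$ in sample $m$. For such variables (\ref{eq:cov}) holds with the weights in place of the norms. Moreover, there are coefficients $|\lambda_m|\le c_m$ such that $F-\sum_m\lambda_mw^\circ_m$ is uncorrelated with $w^\circ$. This follows from (\ref{eq:stein}) for the approximating functions, by taking a subsequence along which all coefficients converge.

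{\it Solution of (\ref{eq:net}).} With $\zeta:=f(w)$, the network equation reads $w=w^\circ+T\zeta$ and
\begin{equation}
\label{eq:fix}
\zeta=f(w^\circ+T\zeta).
\end{equation}
On jointly stationary processes, the right-hand side multiplies componentwise $L_2$ distances by at most $\Gamma|T|$. This matrix has spectral radius less than one. So the solution is unique, and it is the $L_2$ limit of the iterates that start at zero.

Let $T^+$, $K_b^+$ and $h_b^+$ be obtained by taking absolute values of all coefficients, and let $\Gamma^+$ have rows $K_b^+M_bh_b^+$. If an iterate has weights $c$, written as a matrix of series, the next one has weights $\Gamma^+(I+T^+c)$. Hence $\zeta$ has weights
\[
C:=\sum_{n\ge0}\Gamma^+(T^+\Gamma^+)^n,\qquad |C|=\Gamma(I-|T|\Gamma)^{-1}.
\]
We have $\Gamma^+\in\mathbb{P}$, and $T_{cb}[k]=0$ for $k<\dist(b,c)$. Concatenating walks shows that $P_1TP_2$ and $P_1T^+P_2$ belong to $\mathbb{P}$ whenever $P_1,P_2\in\mathbb{P}$. Therefore $C\in\mathbb{P}$.

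{\it Construction of $P$.} By the above, there is a $\Lambda$, bounded coefficientwise by $C$, such that $\nu:=\zeta-\Lambda w^\circ$ is uncorrelated with $w^\circ$, and thus with $x$. In particular $\Lambda\in\mathbb{P}$. The process $\nu$ is a function of $x$, and the conditional expectations of $u$ and $v$ given $x$ are linear in $x$. So $\nu$ is also uncorrelated with $u$ and $v$.

If $\varrho<1/2$ is the spectral radius of $|T|\Gamma$, that of $|T||C|$ is $\varrho/(1-\varrho)<1$. Consequently
\begin{equation}
\label{eq:dyson}
P:=\Lambda(I+T\Lambda)^{-1}=\Lambda-\Lambda T\Lambda+\cdots
\end{equation}
converges in $\mathbb{P}$. Multiplying out shows that $S=(I+T\Lambda)T$, which has entries in $\mW_0$. Since $w=(I+T\Lambda)w^\circ+T\nu$, we obtain (\ref{eq:equiv}) with
\[
\tilde v:=\zeta-Pw=(I-PT)\nu ,
\]
which is uncorrelated with $u$ and $v$. Any $P$ with this property satisfies $(I-G-P)\Phi_{wx}=\Phi_x$, and is therefore unique.

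{\it Spectrum of $\tilde v$.} By (\ref{eq:cov}), $\Phi_\zeta$ has entries in $\mW$, and hence so has
\begin{equation}
\label{eq:phiv}
\Phi_{\tilde v}=(I-PT)(\Phi_\zeta-\Lambda\Phi^\circ\Lambda^*)(I-PT)^*.
\end{equation}
Let $\mathcal{A}_b$ be the set of nodes with a path to some $c$ for which $(c,b)\in\En$. Both $\zeta_b$ and $(Pw)_b$ depend only on $w_{\mathcal{A}_b}$, which is a function of $x_{\mathcal{A}_b}$. If $\{b,d\}\notin\mD$, then $\mathcal{A}_b$ and $\mathcal{A}_d$ are disjoint and are not joined by an edge of $\mC$. The Gaussian processes $x_{\mathcal{A}_b}$ and $x_{\mathcal{A}_d}$ are then independent, and so are $\tilde v_b$ and $\tilde v_d$. Thus $\Phi_{\tilde v}\in\mathbb{D}$. \hfill$\Box$

\section{Proof of Theorem \ref{th:converse}.}
\label{app:converse}
We construct nonlinear terms that depend on an amplitude $\mu$ and on a collection of filters $K$. We then show that the map from $K$ to $\mu^{-2}(P,\Phi_{\tilde v})$ is locally invertible for small $\mu$. In Steps 1 and 2, all moments are evaluated at $w=w^\circ$ for the given nondegenerate linear part.

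{\it Step 1: the modules.} We use indices $p$ of two types. Each index comes with nonlinear links $(a,b)$ and $(c,d)$ such that $a$ and $c$ are related. It also comes with delayed signals $y_p=Y_pw_a$ and $y_p'=Y_p'w_c$, a lag $k_p\ge0$ and a number $\kappa_p\ne0$.
\begin{itemize}
\item There is one index of type I for each $(a,d)\in\mP\setminus\En$. Its links are the first and last links of a shortest walk in Definition \ref{def:P}, so that $n_{da}=\dist(b,c)+2$. We take $Y_p=Y_p'=q^{-1}$, $k_p=n_{da}-1$ and $\kappa_p=T_{cb}[\dist(b,c)]$.
\item There is one index of type II for each ordered pair $(b,d)$ with $\{b,d\}\in\mD$. Its links are those of Definition \ref{def:D}. We take $k_p=0$, and pure delays $Y_p,Y_p'\in\mW_1$ such that $\kappa_p:=\Phi_{y_p'y_p}[0]\neq0$.
\end{itemize}
Nondegeneracy guarantees $\kappa_p\neq0$ in the first case, and the existence of the delays in the second.

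Since $\Phi^\circ_{ca}$ is bounded and nonzero almost everywhere, its multiples by Laurent polynomials are dense in $\ell_2$. Given $\epsilon>0$, there are therefore strictly causal FIR filters $Z_p,Z_p'$ such that the cross-spectrum of $z_p':=Z_p'w_c$ and $z_p:=Z_pw_a$ is within $\epsilon$ of $q^{-k_p}$ in $\ell_2$. Causality is obtained by giving both filters the same extra delay. With $\odot$ the coefficientwise product, it follows that
\begin{equation}
\label{eq:rho}
\rho_p:=\Phi_{z_p'z_p}\odot\Phi_{z_p'z_p}\odot\Phi_{z_p'z_p}=q^{-k_p}+O(\epsilon)
\end{equation}
in the norm of $\mW$.

Let the numbers $g_{pl}$, $l=1,2,3$, be distinct powers of three, and let $\tau$ be a positive integer. Define
\begin{align*}
m_p(t)&:=y_p(t)\prod_{l=1}^3z_p(t-\tau g_{pl}),\\
m_p'(t)&:=y_p'(t)\prod_{l=1}^3z_p'(t-\tau g_{pl}).
\end{align*}
Let $F_K(w)$ be the vector signal that, for every $p$, adds $m_p$ to node $b$ and $K_p(q)m_p'$ to node $d$. Here $K_p\in\mW_0$, except that $K_p\in\mW_1$ for type II indices with $b>d$.

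{\it Step 2: an invertible derivative.} Let $D$ denote the derivative with respect to the signal $w$. So $DF_K$ is a random time-varying filter, and expectations of products of such filters are time-invariant. Consider the pair
\[
Q(K):=\big(\E[DF_K\,T\,DF_K],\ \Phi_{F_K}\big)\in\mathbb{P}\times\mathbb{D},
\]
from whose first component the entries on $\En$ are discarded. It is a polynomial of degree two in $K$. We show that its derivative $A$ at $K=0$ can be made invertible.

By the product rule, $Dm_p$ is a sum of four terms $\alpha(t)U(q)$. The multiplier $\alpha$ is the product of three of the factors of $m_p$, and $U$ is $Y_p$ or $q^{-\tau g_{pl}}Z_p$. The same holds for $Dm_p'$. The multipliers have zero mean, so for two such terms and $N\in\mW_0$,
\begin{equation}
\label{eq:had}
\E\big[\alpha'U'\,N\,\alpha U\big]=\big((U'N)\odot\Phi_{\alpha'\alpha}\big)U .
\end{equation}
If $U'\in\mW_n$, the norm of this filter is at most
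\begin{equation}
\label{eq:hadb}
\|U'\|\,\|U\|\,\|N\|\,\sup_{k\ge n}|\Phi_{\alpha'\alpha}[k]| .
\end{equation}

Let $\tau\to\infty$, and expand the covariance at lag $k$ of two multipliers, or of two signals $m_p',m_{p'}$, by Isserlis' formula. Each pairing that contributes has at least one pair that connects the two products. Such a cross pair gives a covariance at a lag $k+s\tau$, with $s$ an integer. A pair within one product gives a covariance at a lag $s\tau$ with $s\neq0$. All covariances are summable. So a pairing tends to zero in $\mW$, unless it consists of cross pairs with one common $s$.

In that remaining case the two sets of offsets, which are subsets of $\{0,g_{p1},g_{p2},g_{p3}\}$ and $\{0,g_{p'1},g_{p'2},g_{p'3}\}$, are translates of each other. The positive differences between elements of $\{0,1,3,9,\dots\}$ are all distinct. So the two sets coincide, $p=p'$, and the pairing matches equal offsets.

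Hence for $p\ne p'$ all terms vanish in the limit. For $p=p'$, the terms (\ref{eq:had}) that remain are those in which the same factor is differentiated in $m_p$ and $m_p'$. If this is one of the delayed $z$-factors, then $U'\in\mW_\tau$, while $\Phi_{\alpha'\alpha}$ converges in $\mW$, so (\ref{eq:hadb}) tends to zero. We conclude that, uniformly for $\|N\|\le1$,
\begin{align*}
\E[Dm_p'\,N\,Dm_p]&\to\big((Y_p'N)\odot\rho_p\big)Y_p,\\
\E[Dm_p\,N\,Dm_p']&\to\big((Y_pN)\odot\rho_p^*\big)Y_p',\\
\Phi_{m_p'm_p}&\to\Phi_{y_p'y_p}\odot\rho_p .
\end{align*}
In $A$, the first expression occurs with $N=T_{cb}$ and is multiplied by $K_p$, and the second occurs with $N=T_{ad}K_p$. By (\ref{eq:rho}) and the strict causality of $Y_p$, the second limit is $O(\epsilon)\|N\|$. For type II this also holds for the first limit. So for small $\epsilon$, and then large $\tau$, $A$ is arbitrarily close in operator norm to the following fixed operator $A_0$.
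\begin{itemize}
\item A type I filter $K_p$ contributes $\kappa_pq^{-n_{da}}K_p$ to entry $(d,a)$ of the first component, and a bounded linear term to the second component.
\item A type II filter $K_p$ contributes only to the second component, namely $\kappa_pK_p$ to entry $(d,b)$ and $\kappa_pK_p^*$ to entry $(b,d)$.
\end{itemize}
The operator $A_0$ is block triangular, and both diagonal blocks are isomorphisms. We fix $\epsilon$ and $\tau$ such that $A$ is invertible.

Finally, replace each of the four factors $y$ in every $m_p$ and $m_p'$ by $\sin(\eta y)/\eta$. As $\eta\to0$, the partial derivatives of these functions converge in $L_2$ to those of the polynomials. By (\ref{eq:hadb}) and (\ref{eq:cov}), the corresponding operators $A$ converge in norm. We fix an $\eta>0$ for which $A$ is invertible. Now $F_K$ is analytic, and it is an even function of $w$.

{\it Step 3: expansion in $\mu$.} Extend $K$ with a filter $K_{ba}\in\mW_0$ for every $(a,b)\in\En$, and set
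\[
f(w):=\mu F_K(w)+\mu^2\!\!\sum_{(a,b)\in\En}\!\!\bfe_bK_{ba}(q)\sin w_a(t-1).
\]
For bounded $K$ its gains are $O(\mu)$, so Assumption \ref{ass} holds for small $\mu$.

Let $\mathbb{A}$ be the space of formal sums $\sum_\theta c_\theta\exp(\mathrm{i}\langle\theta,w^\circ\rangle)$, over finitely supported real sequences $\theta$, with $c_{-\theta}=\bar c_\theta$ and finite norm $\sum_\theta|c_\theta|(1+\|\theta\|_1)$. It is a real Banach algebra, on which the time shift acts isometrically. By the addition formula for the sine, the right-hand side of (\ref{eq:fix}) is an analytic function of $(\zeta,\mu,K,G)$ with values in $\mathbb{A}^L$, and it vanishes at $\mu=0$. The implicit function theorem gives a solution $\zeta\in\mathbb{A}^L$ that is analytic in $(\mu,K,G)$ near $\mu=0$, $K=0$ and the given $G$. Evaluated at $w^\circ$, it is the solution of Theorem \ref{th:equiv}. Its expansion is $\zeta=\mu F_K+\mu^2\zeta_2+O(\mu^3)$, with
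\[
\zeta_2=DF_K[TF_K]+\sum\bfe_bK_{ba}\sin w_a^\circ(t-1).
\]

By (\ref{eq:stein}) and (\ref{eq:cov}), $\zeta\mapsto\Lambda=\E[D\zeta]$ is a bounded linear map and $\zeta\mapsto\Phi_\zeta$ is a bounded quadratic map, from $\mathbb{A}^L$ to matrices over $\mW$. The bounds are locally uniform in the linear part. Since $F_K$ is even, $\E[DF_K]=0$. Equations (\ref{eq:dyson}) and (\ref{eq:phiv}) now give
\[
\Psi(K):=\mu^{-2}(P,\Phi_{\tilde v})=\Psi_0(K)+O(\mu),
\]
where $\Psi_0(K):=(\E[D\zeta_2],\Phi_{F_K})$. The remainder and its derivative with respect to $K$ are $O(\mu)$, locally uniformly in $K$ and in the linear part. By Theorem \ref{th:equiv}, $\Psi$ takes its values in $\mathbb{P}\times\mathbb{D}$.

The filter $\E[D\zeta_2]$ is the sum of three terms:
\begin{itemize}
\item $\E[DF_K\,T\,DF_K]$;
\item $\E\big[D^2F_K[TF_K,\cdot\,]\big]$, which is supported on $\En$;
\item the entries $\E[\cos w_a^\circ]\,q^{-1}K_{ba}$ on $\En$, in which $\E[\cos w_a^\circ]>0$.
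\end{itemize}
The filters $K_{ba}$ occur in $\Psi_0$ only through the last term, and $n_{ba}=1$ on $\En$. So the derivative $B$ of $\Psi_0$ at $K=0$, for the given linear part, is block triangular. One diagonal block is $A$ and the other is an isomorphism. Hence $B$ is invertible.

{\it Step 4: exact solution.} The map $\Psi_0$ is a polynomial of degree two in $K$. Its coefficients are formed from $T$ and from the means and cross-spectra of finitely many fixed trigonometric polynomials of $w^\circ$. For zero-mean jointly Gaussian $y$ and $y'$,
\[
\E e^{\mathrm{i}(y+y')}-\E e^{\mathrm{i}y}\,\E e^{\mathrm{i}y'}=\E e^{\mathrm{i}y}\,\E e^{\mathrm{i}y'}\big(e^{-\E yy'}-1\big).
\]
This shows that the coefficients are norm continuous in the linear part.

Let $\psi_0$ be the value of $\Psi_0(0)$ for the given linear part. We can choose $r>0$, and then $\mathbb{U}$ and $\mu_0$, such that
\[
\|I-B^{-1}\Psi'(K)\|\le\tfrac12,\qquad \|B^{-1}(\Psi(0)-\psi_0)\|\le\tfrac r4
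\]
for $\|K\|\le r$, $0<\mu\le\mu_0$ and all linear parts in $\mathbb{U}$. Let $\mathbb{O}$ be the open ball with center $\psi_0$ and radius $r/(4\|B^{-1}\|)$. For $\psi\in\mathbb{O}$, the map $K\mapsto K-B^{-1}(\Psi(K)-\psi)$ is a contraction of the ball $\|K\|\le r$ into itself. Its fixed point gives $(P,\Phi_{\tilde v})=\mu^2\psi$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:generic}.}
\label{app:generic}
By (\ref{eq:rank}), some minor of $[(I-Z)^{-1}]_{\mN\mX}$ of size $\beta(\mX,\mN)$ is a nonzero rational function of $Z$. For $G(1)$ outside a proper algebraic set, substituting $Z=G(1)+P(1)$ leaves a nonzero rational function of $P(1)$. The map $P\mapsto P(1)$ is open. So Theorem \ref{th:converse} provides an analytic $f^1$, with the given linear part and an arbitrarily small gain matrix $\Gamma^1$, for which this minor of $S$ is nonzero. We take $\Gamma^1$ so small that $|T|(\Gamma+\Gamma^1)$ has spectral radius less than $1/2$. Then $f_s:=(1-s)f+sf^1$ satisfies Assumption \ref{ass} for all $s\in[0,1]$.

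For almost every realization of $w^\circ$, the map $\zeta\mapsto f_s(w^\circ+T\zeta)$ is a contraction on bounded real sequences, in a weighted supremum norm. It is holomorphic in $(\zeta,s)$ on a complex neighborhood of the real arguments. The size of this neighborhood, the bounds on it and the contraction constant do not depend on the realization. Hence the fixed point $\zeta_s$ extends holomorphically to a fixed complex neighborhood of $[0,1]$, with a deterministic bound.

Since $S=\Phi_{wx}\Phi_x^{-1}$, each coefficient $S[k]$ is the covariance of $w^\circ+T\zeta_s$ with a fixed Gaussian vector, and is therefore analytic in $s$. Each coefficient of the chosen minor is a polynomial in finitely many $S[k]$. One of these coefficients is nonzero at $s=1$, so it has finitely many zeros in $[0,1]$. \hfill$\Box$

\section{Proof of Theorem \ref{th:nec}.}
\label{app:nec}
Fix a small $\mu$. By Theorem \ref{th:converse}, every $(G,\Phi_v,P,\Omega)$ in the set $\mathbb{S}:=\mathbb{U}\times\mu^2\mathbb{O}$ is realized by a nonlinear network, where $\mathbb{U}$ can be taken open and arbitrarily small. By Theorem \ref{th:equiv}, the spectrum of $(w,u)$ is determined by $\bar G=G+P$ and $\Phi_{\bar v}=\Phi_v+\Omega$. Replacing $f(w)$ by $f(w+\E w)-\E\zeta$ makes the mean zero and changes nothing else. So it suffices to find two points of $\mathbb{S}$ with the same spectrum and different $G_{ji}$.

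If (A) fails, take any point of $\mathbb{S}$. Add $\delta q^{-n_{ji}}$ to $G_{ji}$ and subtract it from $P_{ji}$, with $\delta\neq0$ small. This leaves $\bar G$ and $\Phi_{\bar v}$ unchanged.

If (B) fails, then $\beta(\mX,\mN)=\beta(\mX,\mN\setminus\{i\})$, since one additional end node allows at most one additional path. On $\mathbb{S}$, the matrix $\bar G(1)$ ranges over an open set of matrices with the zero pattern of $\bar\mG$. By (\ref{eq:rank}) we can choose a point of $\mathbb{S}$ at which $S_{\mN\setminus\{i\},\mX}$ has rank $\beta(\mX,\mN)$. Row $i$ of $S_{\mN\mX}$ then lies in the span of the other rows. Clearing denominators gives a row $\Delta$ over $\mW_0$, supported on $\mN$, with
\[
\Delta_i\ne0,\qquad \Delta\,S_{\mV\mX}=0 .
\]
Multiplying $\Delta$ by $\delta q^{-n}$, we may assume that it is arbitrarily small and that its delay exceeds all $n_{da}$ and is at least one.

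As in the linear theory \cite{Weerts18,Shi22}, we now perturb row $j$. Since $\Delta Su=0$, the same process $w$ satisfies $w=\bar G'w+u+\bar v'$, with
\[
\bar G':=\bar G+\bfe_j\Delta,\qquad \bar v':=(I-\bfe_j\Delta S)\bar v ,
\]
and $\bar v'$ is uncorrelated with $u$. The row $\Delta S$ is supported on $\mY$, and $\bar v_{\mY}$ is uncorrelated with $\bar v_{\mV\setminus\mY}$. So $\Phi_{\bar v'}-\Phi_{\bar v}$ is supported on the entries $(j,b)$ and $(b,j)$ with $b\in\mY$. By the adjacency condition, each of these is diagonal or belongs to $\mC$ or to $\mD$.

Assign the changes on the diagonal and on $\mC$ to $\Phi_v$, and the other changes to $\Omega$. Likewise, assign the entries of $\bfe_j\Delta$ on $\mE$ to $G$, and the others to $P$. For small $\Delta$ this gives a second point of $\mathbb{S}$. It has the same spectrum of $(w,u)$, and its target module is $G_{ji}+\Delta_i\neq G_{ji}$. \hfill$\Box$

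\end{document}
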